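# SPB: A Round-Optimal First-Order Algorithm for Distributed Bilevel Optimization over Time-Varying Directed Graphs without Hessian Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel problems such as hyperparameter tuning must often be solved over networks whose links are directed and change over time. For this setting, Ma et al. (2026) proved that their algorithm FAB reduces the squared hypergradient norm to $O((ab)^{-n}K^{-2/3})$ in $K$ rounds. Here $n$ is the number of agents, and $a,b$ bound the mixing weights from below. Their theorem requires Lipschitz Hessians at both levels. We remove every second-order assumption and allow a nonsmooth convex term in the lower level. The hyperobjective may then be nondifferentiable. We show that, in high dimension $d_x$, the minimax number of communication rounds for finding a $(\delta,\epsilon)$-Goldstein stationary point is

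$$\Theta\left(n\,\kappa^{5/2}\,\frac{L_0^2\Delta}{\delta\epsilon^3}\,\log d_x\right).$$

Here $\kappa$ is the lower-level condition number, $L_0$ is the Lipschitz constant of the upper level in the lower variable, and $\Delta$ is the initial gap. In particular, no dimension-free guarantee is possible. Under the original assumptions, our algorithm improves the rate of FAB to $O(\tau\log K/K)$. The factor $\tau$ is $O(b^{-n}(n+\log\kappa))$ with the same mixing matrices, and at most $n^2$ when the agents have labels.

## 1 Introduction

In decentralized optimization, agents minimize the average of private objectives by exchanging messages with their neighbors. On directed graphs, the standard tools are push-sum (Kempe et al., 2003) and Push–Pull (Xin & Khan, 2018; Pu et al., 2021). Push-sum with gradient tracking also converges when the graph varies over time (Nedić et al., 2017).

Ma et al. (2026) studied bilevel problems on such networks. Their algorithm FAB applies Push–Pull to a value-function penalty and evaluates only gradients. Its guarantee (their Theorem 3.4) nevertheless assumes that every local objective has a Lipschitz Hessian. The rate is exponential in $n$, and no lower bound accompanies it.

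### 1.1 A Motivating Example

The Hessian assumptions exclude squared hinge and Huber losses, as well as $\ell_1$ penalties and constraints. Consider

$$G(x,y)=\tfrac12y^2+\tfrac12\max\{y,0\}^2-xy,\qquad F(x,y)=3x-4y .$$

Both functions have Lipschitz gradients, and $G$ is strongly convex in $y$. The lower-level solution is $y^*(x)=\min\{x,x/2\}$, so $F(x,y^*(x))=|x|$. The hypergradient has norm one wherever it exists. A theorem without Hessian assumptions therefore needs a nonsmooth notion of stationarity. We use Goldstein's, which is within $L\delta$ of the gradient norm when the objective is $L$-smooth.

### 1.2 Contributions

The example leads to the following question. *How many rounds does distributed bilevel optimization over time-varying directed graphs require when only the gradients are Lipschitz?*

(i) We give a **S**moothed **P**enalty **B**ilevel method (SPB) and bound its cost without any second-order assumption (Theorem 3.4). Only the average lower-level objective needs to be strongly convex.

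(ii) We prove a lower bound for randomized algorithms with messages of any length (Theorem 3.5). It matches the upper bound simultaneously in $n,\kappa,L_0,\Delta,\delta,\epsilon$ and $\log d_x$ (Corollary 3.6).

(iii) Under the assumptions of Ma et al., SPB can be run deterministically, and it improves their rate in both $K$ and $n$ (Theorem 3.7).

### 1.3 Related Work and Challenges

**Smooth bilevel optimization.** The penalty gradient that we use was analyzed by Kwon et al. (2023) and Chen et al. (2025). In the centralized setting, Chen et al. (2026) give the bounds $\tilde O(\bar\kappa^{7/2}\epsilon^{-2})$ and $\Omega(\kappa^{5/2}\epsilon^{-2})$, where $\bar\kappa\ge\kappa$ also accounts for the other Lipschitz constants. Gu et al. (2026) remove the logarithm at a higher cost in $\bar\kappa$. Terashita & Hara (2022) compute hypergradients over time-varying directed networks.

**Goldstein stationarity.** For single-level Lipschitz functions, $O(\delta^{-1}\epsilon^{-3})$ gradients suffice (Zhang et al., 2020; Cutkosky et al., 2023). Kornowski (2026) proved that this dimension-free rate is tight, so these two exponents are not new. Sahinoglu & Shahrampour (2024) and Wan et al. (2026) treat decentralized single-level problems. For centralized bilevel problems with linear constraints, Kornowski et al. (2024) need $\tilde O(d_x\delta^{-1}\epsilon^{-3})$ calls, or $\tilde O(\delta^{-1}\epsilon^{-4})$ calls given exact dual solutions. Their constraints may depend on $x$, whereas ours do not.

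**Techniques that we borrow.** Our outer loop is the online-to-nonconvex conversion of Cutkosky et al. (2023). We combine it with optimistic steps (Rakhlin & Sridharan, 2013) and randomized smoothing (Lin et al., 2022). Measuring cost by the local variation of gradients follows Diakonikolas & Guzmán (2024). The inner loop combines an accelerated scheme of the type in Tseng (2008) with multi-round push-sum tracking (Nedić et al., 2017; Liang et al., 2023).

The lower bound uses four known devices: random rotations with a bounded embedding (Carmon et al., 2020), chains with dead zones (Woodworth & Srebro, 2016), chains split between distant agents (Arjevani & Shamir, 2015; Scaman et al., 2017), and nested chains (Chen et al., 2026).

**Technical challenges.**

*1) The penalty gradient need not approximate the hypergradient.* Without Lipschitz Hessians, only the function values are close. We recover closeness of gradients after smoothing, by taking a penalty parameter proportional to $d_x$. The algorithm must then pay only logarithmically for this parameter.

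*2) A hard instance must have smooth data.* We must realize a nonsmooth function as the solution map of a smooth, strongly convex problem. Moreover, each of its hidden directions must require a fresh high-precision solve across the network. We achieve this with a multiscale construction in the spirit of Whitney (1934). A direction appears only at the fine scales, and only after its own lower-level chain has been solved.

**Notation.** Norms are Euclidean unless stated otherwise. For local vectors $\mathbf v=(v_1,\dots,v_n)$, let $\bar v$ be their mean and let $\operatorname{osc}(\mathbf v)=\max_{i,j}\|v_i-v_j\|$. The projection onto the ball of radius $D$ about the origin is $\Pi_D$. The letter $C$ denotes absolute constants that may change from line to line.

**Definitions.** (1) A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

(2) For a locally Lipschitz $\Phi$, let $\partial_\delta\Phi(x)$ be the convex hull of the Clarke subgradients at all points within distance $\delta$ of $x$. Write $\|\nabla\Phi(x)\|_\delta=\operatorname{dist}(0,\partial_\delta\Phi(x))$. The point $x$ is *$(\delta,\epsilon)$-Goldstein stationary* if $\|\nabla\Phi(x)\|_\delta\le\epsilon$.

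## 2 Methodology

Agent $i$ holds functions $f_i,g_i:\mathbb R^{d_x}\times\mathbb R^{d_y}\to\mathbb R$. With $F=\frac1n\sum_if_i$ and $G=\frac1n\sum_ig_i$, the problem is

$$\min_x\ \Phi(x):=F(x,y^*(x)),\qquad y^*(x)=\arg\min_y\{G(x,y)+r(y)\}. \tag{1}$$

The function $r$ is proper, closed and convex, and all agents know its proximal map. Ma et al. treat $r=0$. For $\lambda>0$, the penalty function is

$$\mathcal L_\lambda(x)=\min_y\{F(x,y)+\lambda G(x,y)+\lambda r(y)\}-\lambda\min_z\{G(x,z)+r(z)\}.$$

### 2.1 The Proposed Method

The constants $\mu$ and $\kappa$ are defined in Assumption 3.3. Put $\vartheta=1/(2\sqrt\kappa)$ and $\theta=\vartheta^4/1024$.

Communication is organized in *sweeps* of $\tau$ rounds. A sweep on local vectors $\mathbf v$ gives agent $i$ the vector $(P\mathbf v)_i=\sum_jP_{ij}v_j$. The matrix $P$ is column-stochastic and satisfies

$$0<P_{ij}\le(1+\theta)P_{ij'}\quad\text{for all }i,j,j'. \tag{2}$$

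It may differ from sweep to sweep. Steps 1 and 2 define a routine $\mathrm{Grad}(\mathbf x)$ that estimates $\nabla\mathcal L_\lambda$ from local copies $x_1,\dots,x_n$.

**Step 1: Lower-level solves.** For a state $q=(\alpha,\beta)\in\mathbb R^{d_y}\times\mathbb R^{d_y}$, let $p(q)=(\alpha+\vartheta\beta)/(1+\vartheta)$. The accelerated step $\Psi(q,g)=(\alpha^+,\beta^+)$ is

$$\beta^+=\operatorname{prox}_{(2\vartheta/\mu)r}\Big((1-\vartheta)\beta+\vartheta p(q)-\tfrac{2\vartheta}{\mu}g\Big),\qquad \alpha^+=(1-\vartheta)\alpha+\vartheta\beta^+ .$$

Fix $\sigma\in\{0,1/\lambda\}$ and write $d_i=\nabla_y(g_i+\sigma f_i)(x_i,p(q_i))$. Start from $q_i=(y^0,y^0)$, $t_i=d_i$ and $w_i=1$. Repeat the following update $N$ times, with one sweep each time:

$$\mathbf w^+=P\mathbf w,\qquad q_i^+=\Psi\Big(\frac{(P\mathbf q)_i}{(P\mathbf 1)_i},\frac{(P\mathbf t)_i}{w_i^+}\Big),\qquad \mathbf t^+=P\mathbf t+\mathbf d^+-\mathbf d. \tag{3}$$

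The final $\alpha_i$ is called $z_i$ when $\sigma=0$, and $y_i$ when $\sigma=1/\lambda$.

**Step 2: Penalty gradient.** Agent $i$ forms

$$\tilde h_i=\nabla_xf_i(x_i,y_i)+\lambda\big(\nabla_xg_i(x_i,y_i)-\nabla_xg_i(x_i,z_i)\big).$$

The agents apply $N$ consecutive sweeps to the pairs $(\tilde h_i,1)$. Each agent outputs the ratio $h_i$ of its two components.

**Step 3: Upper-level update.** The agents use a shared random seed and proceed in epochs, as follows.

> **Algorithm 1 (SPB).** Input: $x^0,y^0$ and parameters $\lambda,N,E,S,D,\eta,\rho$. Set $x_i^0=x^0$.
>
> For $e=0,\dots,E-1$:
>
> 1. Set $\mathbf h^0=\mathrm{Grad}(\mathbf x^e)$, $x_i^{e,0}=x_i^e$ and $\hat v_i^1=0$.
> 2. For $t=1,\dots,S$:
>    - Set $v_i^t=\Pi_D(\hat v_i^t-\eta h_i^0)$ and $x_i^{e,t}=x_i^{e,t-1}+v_i^t$.
>    - Draw a common $s_t$ uniformly from $[0,1]$ and a common $u_t$ uniformly from the unit ball.
>    - Set $\mathbf h^t=\mathrm{Grad}\big((x_i^{e,t-1}+s_tv_i^t+\rho u_t)_{i\le n}\big)$.
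>    - Set $\hat v_i^{t+1}=\Pi_D(\hat v_i^t-\eta h_i^t)$.
> 3. Set $x_i^{e+1}=x_i^{e,S}$.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1 (Communication graph).** There are $n\ge2$ agents. The sequence of directed graphs $\mathcal G^k$ is fixed in advance, and each graph is strongly connected.

**Assumption 3.2 (Messages).** One of the following models holds. Lemma A.1 implements a sweep in the stated number of rounds.

| Model | Capabilities of the agents | $\tau$ |
|---|---|---|
| (a) | Labels $1,\dots,n$; messages of any length | $n-1$ |
| (b) | Labels $1,\dots,n$; messages of $O(d_x+d_y)$ numbers | $n(n-1)$ |
| (c) | Mixing by column-stochastic matrices $B^k$, with entries at least $b$ on the diagonal and on edges, and zero elsewhere | $O(b^{-n}(n+\log\kappa))$ |

**Assumption 3.3 (First-order smoothness).** Each $f_i$ is $L_f$-smooth and each $g_i$ is $L_g$-smooth. For every $x$, the function $F(x,\cdot)$ is $L_0$-Lipschitz and $G(x,\cdot)$ is $\mu$-strongly convex. Finally, $\Phi(x^0)-\inf\Phi\le\Delta$. We write $\kappa=L_g/\mu$.

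The hypotheses of Ma et al. imply these assumptions, with model (c). The initialization also enters through

$$H=\|y^0-y^*(x^0)\|+\max_i\big(\|\nabla f_i(x^0,y^0)\|+\|\nabla g_i(x^0,y^0)\|\big),$$

which appears only inside a logarithm and may be replaced by any upper bound.

### 3.2 Convergence Rate of SPB

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold and let $\delta,\epsilon>0$. Put*

$$\omega=3\kappa L_0+2\kappa L_f\delta+\epsilon,\qquad \Lambda=2+d_x+L_0+L_f+L_g+\mu^{-1}+\Delta+H+\delta+\delta^{-1}+\epsilon+\epsilon^{-1}.$$

*With the parameters in (8), SPB satisfies*

$$\frac1E\sum_{e=0}^{E-1}\mathbb E\|\nabla\Phi(\bar x^e)\|_\delta\le\epsilon ,$$

*and the same bound holds for the iterates of each agent. The number of rounds is*

$$O\left(\tau\sqrt\kappa\,\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\frac{\omega^2}{\epsilon^2}\log\Lambda\right).$$

*Each agent evaluates $O(1)$ gradients and proximal maps per sweep.*

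**Impact of the penalty parameter $\lambda$.** In the analysis of FAB, all step sizes scale as $1/\lambda$, which produces the exponent $2/3$. No step size of SPB depends on $\lambda$. Only the number $N$ of inner iterations does, and it grows as $\log\lambda$.

**Impact of the network size $n$.** The network enters only through $\tau$. In model (b), the messages have the same order of length as those of FAB, and the dependence on $n$ is quadratic.

### 3.3 A Matching Lower Bound

The lower bound covers algorithms that know the graph and use labels, shared randomness and messages of any length. Between rounds, each agent may evaluate its own functions and their gradients at up to $\exp(d_x^{1/3})$ adaptively chosen points. The output $\hat x$ may depend on the data of all agents.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Suppose that $n\ge2$ and*

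$$\kappa\ge C,\qquad \epsilon\le\frac1C\min\Big\{\kappa L_0,\ L_f\delta,\ \frac\Delta\delta\Big\},\qquad d_x\ge\max\Big\{n,\ \Big(\frac{C\kappa^3L_0^2\Delta}{\delta\epsilon^3}\Big)^{64}\Big\}.$$

*Consider any algorithm on the bidirectional path of $n$ agents that uses at most*

$$\frac1C\,n\,\kappa^{5/2}\frac{L_0^2\Delta}{\delta\epsilon^3}\log d_x$$

*rounds. Then $\mathbb E\|\nabla\Phi(\hat x)\|_\delta\ge2\epsilon$ on some instance satisfying Assumption 3.3. In this instance $r=0$, $d_y=2d_x+1$, every $g_i(x,\cdot)$ is $\mu$-strongly convex, and $H\le L_0+C(1+\mu)\delta\epsilon/L_0$.*

**Corollary 3.6.** *Assume in addition that $\delta\le L_0/L_f$, and that $d_x$ exceeds a fixed polynomial in the other parameters and their reciprocals. Consider model (a), all graph sequences satisfying Assumption 3.1, and all instances satisfying Assumption 3.3 with $H\le d_x$. The minimax number of rounds needed for $\mathbb E\|\nabla\Phi(\hat x)\|_\delta\le\epsilon$ is*

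$$\Theta\big(n\kappa^{5/2}L_0^2\Delta\,\delta^{-1}\epsilon^{-3}\log d_x\big).$$

*Proof.* In this range, $\omega\le6\kappa L_0$, $\Delta\ge\delta\epsilon$ and $\log\Lambda=O(\log d_x)$. Apply Theorem 3.4 with a uniformly random epoch as the output, and compare with Theorem 3.5. ∎

### 3.4 Convergence Rate under Lipschitz Hessians

Suppose now that $r=0$ and that Assumption 3.3 of Ma et al. holds. Thus each $f_i$ and $g_i$ also has a Lipschitz Hessian, each $f_i(x,\cdot)$ is $L_0$-Lipschitz, and each $g_i(x,\cdot)$ is $\mu$-strongly convex. There are then constants $L_\Phi$ and $C_{\rm gap}$, depending only on $\mu$ and the Lipschitz constants, such that

$$\Phi\text{ is }L_\Phi\text{-smooth},\qquad\|\nabla\mathcal L_\lambda(x)-\nabla\Phi(x)\|\le C_{\rm gap}/\lambda\quad\text{for }\lambda\ge2L_f/\mu. \tag{4}$$

See Ghadimi & Wang (2018, Lemma 2.2) and Kwon et al. (2023, Lemma 3.1).

**Theorem 3.7.** *Under these conditions and Assumptions 3.1–3.3, SPB with the parameters of Appendix C is deterministic. It achieves $\min_{e<E}\|\nabla\Phi(\bar x^e)\|\le\epsilon$ within*

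$$O\big(\tau\sqrt\kappa\,(1+L_\Phi\Delta\epsilon^{-2})\log\Lambda'\big)$$

*rounds. Here $\Lambda'$ is $\Lambda$ with $d_x+\delta+\delta^{-1}$ replaced by $L_\Phi+L_\Phi^{-1}+C_{\rm gap}$. Hence a budget of $K$ rounds gives*

$$\min_e\|\nabla\Phi(\bar x^e)\|^2=O(\tau\log K/K).$$

The weight bound $a$ of Ma et al. is at most $1/2$. So even in model (c), for fixed $\kappa$, the factor $\tau$ is exponentially smaller than $(ab)^{-n}$. We do not claim that the logarithm in Theorem 3.7 is necessary.

## 4 Conclusion

Lipschitz gradients suffice for distributed bilevel optimization over time-varying directed graphs. In the range of Corollary 3.6, we have determined the round complexity up to an absolute constant. The match in $n$ uses long messages, and our upper bound with short messages is larger by a factor $n$. The lower bound does not cover low dimensions or radii $\delta\ll\epsilon/L_f$. We have not treated stochastic gradients or nonconvex lower levels, and we report no experiments.

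## Appendix A Proof of Theorem 3.4

### A.1 Preliminaries

**Lemma A.1 (Sweeps).** *A sweep can be implemented with the values of $\tau$ in Assumption 3.2. Moreover, for any norm and any positive weights $w_j$ with sum $n$,*

$$\Big\|\frac{(P\mathbf v)_i}{(P\mathbf w)_i}-\bar v\Big\|\le\frac\theta n\sum_j\|v_j-w_j\bar v\|. \tag{5}$$

*Proof.* By strong connectivity, the set of agents reached by a forwarded message grows in each round until it contains everyone. Flooding therefore takes $n-1$ rounds (Kuhn et al., 2010). In model (a), flood all vectors together. In model (b), flood them one at a time. Both give $P_{ij}=1/n$.

In model (c), the same argument shows that a product of $n-1$ consecutive matrices $B^k$ has all entries at least $b'=b^{n-1}$. Multiplying a row vector on the right by such a product does not decrease its smallest entry. It also shrinks the difference between its largest and smallest entries by the factor $1-nb'$. So in a product of $M+1$ such groups, the entries of each row are at least $b'$ and differ by at most $e^{-Mnb'}$. The choice $M=\lceil(nb')^{-1}\log(1/(\theta b'))\rceil$ gives (2). Since $b\log(1/b)\le1$, the length $(n-1)(M+1)$ is as stated.

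For (5), put $e_j=v_j-w_j\bar v$ and $m_i=\min_jP_{ij}$. As $\sum_je_j=0$,

$$\|(P\mathbf e)_i\|=\Big\|\sum_j(P_{ij}-m_i)e_j\Big\|\le\theta m_i\sum_j\|e_j\|.$$

Divide by $(P\mathbf w)_i\ge nm_i$. ∎

**Lemma A.2 (Penalty).** *The map $y^*$ is $\kappa$-Lipschitz. Let $\lambda\ge2L_f/\mu$, and let $y_\lambda(x)$ minimize $F(x,\cdot)/\lambda+G(x,\cdot)+r$. Then:*

1. $\|y_\lambda(x)-y^*(x)\|\le L_0/(\lambda\mu)$ *and* $0\le\Phi(x)-\mathcal L_\lambda(x)\le L_0^2/(2\lambda\mu)$.
2. $\nabla\mathcal L_\lambda(x)=\nabla_xF(x,y_\lambda)+\lambda\big(\nabla_xG(x,y_\lambda)-\nabla_xG(x,y^*)\big)$.
3. $\|\nabla\mathcal L_\lambda(x)-\nabla\mathcal L_\lambda(x')\|\le3\kappa L_0+2\kappa L_f\|x-x'\|$.

*Proof.* The operator $\nabla_yG(x,\cdot)+\partial r$ is $\mu$-strongly monotone, and $\nabla_yG$ is $L_g$-Lipschitz in $x$. This gives the Lipschitz bound on $y^*$. The map $y_\lambda$ is also Lipschitz, because $G+F/\lambda$ is $\mu/2$-strongly convex in $y$.

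At $y_\lambda$, the operator contains $-\nabla_yF(x,y_\lambda)/\lambda$, which gives the distance bound in item 1. Substituting $y=y^*$ gives $\mathcal L_\lambda\le\Phi$. Quadratic growth gives $\mathcal L_\lambda\ge\Phi+\min_{t\ge0}(\lambda\mu t^2/2-L_0t)$. This proves item 1.

Each minimum in $\mathcal L_\lambda$ has the form $V(x)=\min_y\{J(x,y)+\lambda r(y)\}$, with $J$ smooth and a Lipschitz minimizer $y(x)$. The inequalities

$$J(x',y(x'))-J(x,y(x'))\le V(x')-V(x)\le J(x',y(x))-J(x,y(x))$$

show that $\nabla V(x)=\nabla_xJ(x,y(x))$. This proves item 2.

By items 1 and 2,

$$\|\nabla\mathcal L_\lambda(x)-\nabla_xF(x,y^*(x))\|\le(L_f+\lambda L_g)\frac{L_0}{\lambda\mu}\le\tfrac32\kappa L_0 .$$

The map $x\mapsto\nabla_xF(x,y^*(x))$ is $2\kappa L_f$-Lipschitz, so item 3 follows. ∎

For a locally Lipschitz $\varphi$, let $\varphi_\rho(x)=\mathbb E\varphi(x+\rho u)$, where $u$ is uniform in the unit ball. This function is continuously differentiable. By the divergence theorem,

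$$\nabla\varphi_\rho(x)=\mathbb E\nabla\varphi(x+\rho u)=\frac{d_x}\rho\,\mathbb E[\varphi(x+\rho u')u'],$$

where $u'$ is uniform on the unit sphere. Applying this to $\Phi$ and to $\Phi-\mathcal L_\lambda$ gives

$$\nabla\Phi_\rho(x)\in\partial_\rho\Phi(x),\qquad\|\mathbb E\nabla\mathcal L_\lambda(x+\rho u)-\nabla\Phi_\rho(x)\|\le\frac{d_xL_0^2}{2\rho\lambda\mu}. \tag{6}$$

### A.2 Proof Sketch

**Step 1.** The accelerated step contracts a Lipschitz error function. The contraction therefore survives the consensus and tracking errors.

**Step 2.** Consequently, $\mathrm{Grad}$ reaches any inverse-polynomial accuracy in $O(\sqrt\kappa\log\Lambda)$ sweeps.

**Step 3.** By (6), its output at a random point is a nearly unbiased gradient of $\Phi_\rho$. A regret bound turns these estimates into descent of $\Phi_\rho$.

### A.3 Contraction of the Lower-Level Iterates

Fix $\lambda\ge2L_f/\mu$ and $\sigma\in\{0,1/\lambda\}$. Put $\mu'=\mu/2$ and $L'=2L_g$, so that $L'\vartheta^2=\mu'$. Each $g_i+\sigma f_i$ is $L'$-smooth, and $\varphi=(G+\sigma F)(x_1,\cdot)$ is $\mu'$-strongly convex. Let $y^\star$ minimize $\varphi+r$, and define

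$$\tilde\varphi(y)=\varphi(y)-\varphi(y^\star)-\langle\nabla\varphi(y^\star),y-y^\star\rangle,\qquad\mathcal E(q)=\Big(\tfrac2{\mu'}\tilde\varphi(\alpha)+\|\beta-y^\star\|^2\Big)^{1/2}.$$

States carry the norm $\|q\|=\max\{\|\alpha\|,\|\beta\|\}$. Strong convexity gives $\mathcal E(q)\ge\|q-(y^\star,y^\star)\|$. The inequality $\|\nabla\tilde\varphi\|^2\le2L'\tilde\varphi$ shows that $\mathcal E$ is $(2/\vartheta)$-Lipschitz. Since proximal maps are nonexpansive,

$$\|\Psi(q,g)-\Psi(q',g')\|\le\|q-q'\|+\frac{\|g-g'\|}{\vartheta L'}. \tag{7}$$

**Lemma A.3.** *For every state $q$, we have $\mathcal E\big(\Psi(q,\nabla\varphi(p(q)))\big)\le(1-\vartheta/2)\,\mathcal E(q)$.*

*Proof.* Write $p=p(q)$, $g=\nabla\tilde\varphi(p)$ and $c=(1-\vartheta)\beta+\vartheta p$. The definition of $p$ gives $\alpha^+-p=\vartheta(\beta^+-c)$. We use smoothness, and then convexity at $\alpha$ and strong convexity at $y^\star$:

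$$\begin{aligned}\tilde\varphi(\alpha^+)&\le\tilde\varphi(p)+\langle g,\alpha^+-p\rangle+\tfrac{\mu'}2\|\beta^+-c\|^2\\&\le(1-\vartheta)\tilde\varphi(\alpha)-\tfrac{\vartheta\mu'}2\|p-y^\star\|^2+\vartheta\langle g,\beta^+-y^\star\rangle+\tfrac{\mu'}2\|\beta^+-c\|^2 .\end{aligned}$$

We have $\frac{\mu'}\vartheta(c-\beta^+)-\nabla\varphi(p)\in\partial r(\beta^+)$ and $-\nabla\varphi(y^\star)\in\partial r(y^\star)$. Monotonicity of $\partial r$ yields

$$\vartheta\langle g,\beta^+-y^\star\rangle\le\tfrac{\mu'}2\big(\|c-y^\star\|^2-\|\beta^+-c\|^2-\|\beta^+-y^\star\|^2\big).$$

Finally, $\|c-y^\star\|^2\le(1-\vartheta)\|\beta-y^\star\|^2+\vartheta\|p-y^\star\|^2$. Combining the three inequalities shows that $\mathcal E^2$ contracts by the factor $1-\vartheta$. ∎

For iteration (3), define the optimization, consensus and tracking errors

$$\mathsf E=\max_i\mathcal E(q_i),\qquad\mathsf O=\operatorname{osc}(\mathbf q),\qquad\mathsf T=\frac1{nL'}\sum_i\|t_i-w_i\bar d\|.$$

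**Lemma A.4.** *After $k$ iterations,*

$$\mathsf E_k\le Z_k:=(1-\vartheta/4)^k(\mathsf E_0+\mathsf T_0)+64\vartheta^{-3}\operatorname{osc}(\mathbf x).$$

*Proof.* Column-stochasticity preserves $\bar t=\bar d$ and $\sum_iw_i=n$. By (5), the two arguments of $\Psi$ in (3) are within $\theta\mathsf O$ of $\bar q$ and within $\theta L'\mathsf T$ of $\bar d$, respectively. With (7), this gives

$$\mathsf O^+\le2\theta(\mathsf O+\mathsf T/\vartheta).$$

The first argument is a convex combination of the $q_j$, so it is within $\mathsf O$ of $q_1$. Also, $\|\bar d-\nabla\varphi(p(q_1))\|\le L'(\mathsf O+\operatorname{osc}(\mathbf x))$. Comparing $q_i^+$ with the exact step from $q_1$ gives

$$\mathsf E^+\le(1-\vartheta/2)\mathsf E+4\vartheta^{-2}\big(\mathsf O+\theta\mathsf T+\operatorname{osc}(\mathbf x)\big).$$

Next, write

$$t_i^+-w_i^+\bar d^+=\big((P\mathbf t)_i-w_i^+\bar d\big)+(d_i^+-d_i)-w_i^+(\bar d^+-\bar d).$$

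Since $\|d_i^+-d_i\|\le L'(\mathsf E+\mathsf E^+)$, we obtain $\mathsf T^+\le\theta\mathsf T+2(\mathsf E+\mathsf E^+)$.

We show by induction that $\mathsf E_k\le Z_k$, $\mathsf T_k\le6Z_k$ and $\mathsf O_k\le\vartheta^3Z_k/64$. These bounds hold at $k=0$. Note that $Z_{k+1}\ge(1-\vartheta/4)Z_k\ge\frac78Z_k$. Under the induction hypothesis, each of $\mathsf O_k$, $\theta\mathsf T_k$ and $\operatorname{osc}(\mathbf x)$ is at most $\vartheta^3Z_k/64$. Therefore

$$\begin{aligned}\mathsf E_{k+1}&\le(1-\tfrac\vartheta2+\tfrac{3\vartheta}{16})Z_k\le Z_{k+1},\\ \mathsf T_{k+1}&\le(6\theta+2)Z_k+2Z_{k+1}\le6Z_{k+1},\\ \mathsf O_{k+1}&\le14\theta Z_k/\vartheta\le\vartheta^3Z_{k+1}/64 .\end{aligned}$$

This completes the induction. ∎

### A.4 Accuracy of the Penalty Gradient

**Lemma A.5.** *Let $\lambda\ge\max\{1,2L_f/\mu\}$. Let $\Lambda_0\ge2$ bound $L_0,L_f,L_g,\mu^{-1},H,\lambda$ and $\max_i\|x_i-x^0\|$. Then $\mathbf h=\mathrm{Grad}(\mathbf x)$ satisfies*

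$$\operatorname{osc}(\mathbf h)\le\Lambda_0^Ce^{-N/(8\sqrt\kappa)},\qquad\|h_1-\nabla\mathcal L_\lambda(x_1)\|\le\Lambda_0^C\big(e^{-N/(8\sqrt\kappa)}+\operatorname{osc}(\mathbf x)\big).$$

*Proof.* Lemma A.2 gives $\|y^0-y^\star\|\le H+\kappa\Lambda_0+L_0/\mu$. Together with smoothness, this yields $\mathsf E_0+\mathsf T_0\le\Lambda_0^C$. By Lemma A.4, both $\|y_i-y_\lambda(x_1)\|$ and $\|z_i-y^*(x_1)\|$ are at most $\Lambda_0^C(e^{-N/(8\sqrt\kappa)}+\operatorname{osc}(\mathbf x))$.

By smoothness and Lemma A.2(2), a bound of the same form holds for the distance from the mean of the $\tilde h_i$ to $\nabla\mathcal L_\lambda(x_1)$. Since $\operatorname{osc}(\mathbf x)\le2\Lambda_0$, we also have $\|\tilde h_i\|\le\Lambda_0^C$.

By (5), each sweep contracts $\sum_j\|v_j-w_j\bar v\|$ by the factor $\theta$. So every $h_i$ lies within $\theta^N\Lambda_0^C$ of that mean. Both claims follow. ∎

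### A.5 Convergence Rate of SPB

Choose

$$\begin{gathered}S=\Big\lceil\frac{64\omega^2}{\epsilon^2}\Big\rceil,\quad E=\Big\lceil\frac{8\Delta}{\delta\epsilon}\Big\rceil+2,\quad D=\frac\delta{4S},\quad\eta=\frac D{\omega\sqrt S},\quad\rho=\frac{\delta\epsilon}{4\omega},\\ \lambda=\max\Big\{1,\frac{2L_f}\mu,\frac{8d_xL_0^2}{\mu\rho\epsilon}\Big\},\qquad N=\lceil C\sqrt\kappa\log\Lambda\rceil,\end{gathered} \tag{8}$$

with $C$ sufficiently large. The algorithm uses $3N\tau E(S+1)$ rounds, as claimed.

**Agreement.** Every step has length at most $D$, so all query points lie within $E\delta$ of $x^0$. Lemma A.5 thus applies to every call, with $\Lambda_0$ a fixed power of $\Lambda$. Let $\varsigma$ be its bound on $\operatorname{osc}(\mathbf h)$. Projections are nonexpansive, so $\operatorname{osc}(\mathbf v^t)\le S\eta\varsigma$. Hence all iterates and query points have oscillation at most $ES^2\eta\varsigma$.

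By the choice of $N$, two facts hold for every realization. The local iterates are within $\delta/2$ of one another. Every output of agent 1 is within $\epsilon/16$ of $\nabla\mathcal L_\lambda$ at that agent's query point. We now follow agent 1 and drop its index.

**Regret in one epoch.** All queries of epoch $e$ lie within $SD+\rho\le\delta/2$ of $x^e$. Lemma A.2(3) gives $\|h^t-h^0\|\le\omega$. For $\|v\|\le D$, the two projections and Young's inequality give

$$\begin{aligned}2\eta\langle h^t,\hat v^{t+1}-v\rangle&\le\|\hat v^t-v\|^2-\|\hat v^{t+1}-v\|^2-\|\hat v^{t+1}-\hat v^t\|^2,\\ 2\eta\langle h^0,v^t-\hat v^{t+1}\rangle&\le\|\hat v^{t+1}-\hat v^t\|^2-\|v^t-\hat v^{t+1}\|^2,\\ 2\eta\langle h^t-h^0,v^t-\hat v^{t+1}\rangle&\le\eta^2\omega^2+\|v^t-\hat v^{t+1}\|^2 .\end{aligned}$$

Add these inequalities, sum over $t$, and optimize over $v$. With $\hat h=\frac1S\sum_{t=1}^Sh^t$, the result is

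$$\sum_{t=1}^S\langle h^t,v^t\rangle\le-SD\|\hat h\|+D\omega\sqrt S. \tag{9}$$

**Descent in one epoch.** Define

$$\gamma^t=\int_0^1\nabla\Phi_\rho(x^{e,t-1}+sv^t)\,ds,\qquad\hat\gamma^e=\frac1S\sum_{t=1}^S\gamma^t .$$

Then $\Phi_\rho(x^{e+1})-\Phi_\rho(x^e)=\sum_t\langle\gamma^t,v^t\rangle$, and (6) gives $\hat\gamma^e\in\partial_{\delta/2}\Phi(x^e)$.

The vectors $v^t$, $\gamma^t$ and $h^0$ are determined before $(s_t,u_t)$ is drawn. By (6) and (8), the conditional mean of $h^t$ is within $\epsilon/8$ of $\gamma^t$. Its conditional variance is at most $\omega^2$, because $\|h^t-h^0\|\le\omega$. Orthogonality of martingale differences gives

$$\mathbb E\|\hat h-\hat\gamma^e\|\le\omega/\sqrt S+\epsilon/8\le\epsilon/4 .$$

Combining these facts with (9) and $SD=\delta/4$, we obtain

$$\mathbb E\big[\Phi_\rho(x^{e+1})-\Phi_\rho(x^e)\big]\le\frac\delta4\Big(\frac\epsilon4-\mathbb E\|\hat h\|\Big)\le\frac\delta4\Big(\frac\epsilon2-\mathbb E\|\hat\gamma^e\|\Big).$$

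**Summation.** Lemma A.2(3) and $\mathbb Eu=0$ give $\mathbb E\mathcal L_{\lambda'}(x^0+\rho u)\le\mathcal L_{\lambda'}(x^0)+\rho\omega$ for all $\lambda'\ge\lambda$. Letting $\lambda'\to\infty$ yields $\Phi_\rho(x^0)\le\Phi(x^0)+\delta\epsilon/4$. Also $\Phi_\rho\ge\inf\Phi$. Therefore

$$\frac1E\sum_e\mathbb E\|\hat\gamma^e\|\le\frac\epsilon2+\frac{4\Delta+\delta\epsilon}{\delta E}\le\epsilon .$$

Finally, $\partial_{\delta/2}\Phi(x_1^e)$ is contained in $\partial_\delta\Phi(\bar x^e)$ and in every $\partial_\delta\Phi(x_i^e)$. This proves Theorem 3.4. ∎

## Appendix B Proof of Theorem 3.5

### B.1 Preliminaries

Symbols introduced in this appendix are local to it. Fix an integer $k\ge1$, a positive multiple $m$ of $32$, and a real number $\varkappa\ge1$. Put

$$d=d_x,\qquad T=km,\qquad R=d^{1/32},\qquad\gamma=R^{-7},\qquad N=\lfloor\sqrt\varkappa\log R\rfloor .$$

Assume that $n\le d$ and $R\ge C_*(\varkappa T)^2$, where $C_*$ is a sufficiently large absolute constant. Then $2\le N\le R-1$, $T(N+2)\le d/2$ and $\gamma<1/(8m)$. Increasing $C_*$ makes $\varkappa\sqrt{TN}/R$ as small as we wish.

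Fix three $C^\infty$ functions on $\mathbb R$:

- $\phi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\psi$ is nonnegative and nondecreasing, with $\psi'=1$ on $[-4,4]$ and $\psi'=0$ outside $[-5,5]$.
- $\nu(t)=\int_0^{-t}\phi$. It vanishes on $[-1,\infty)$ and has slope $-1$ on $(-\infty,-2]$.

On $\mathbb R^d$, let $\pi(\xi)=(1-\phi(\|\xi\|/R-1))\xi$. This map is the identity for $\|\xi\|\le2R$, and its values have norm at most $3R$. Its first and second derivatives are bounded by $C$ and $C/R$.

Let $[U\ V]$ be a matrix with $d$ rows and orthonormal columns. The columns of $U$ are indexed by $a=(b,i)\in[k]\times[m]$, and we call $b$ the *block*. The columns of $V$ are indexed by $(a,l)$ with $0\le l\le N$. Write

$$s(\xi)=U^\top\pi(\xi),\qquad\bar w=V^\top\pi(w).$$

### B.2 Proof Sketch

**Step 1.** We construct a function that is not Goldstein stationary until a constant fraction of the coordinates in every block is large. Its nonsmooth part is Lipschitz in the maximum norm.

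**Step 2.** We realize this nonsmooth part as the minimizer of a smooth function. That function does not depend on a small coordinate $s_a$ unless $\bar w_{a,N}>\gamma$.

**Step 3.** We place $\bar w_{a,N}$ at the end of a chain of length $N$, which is switched on by the preceding coordinate. Consecutive links of the chain belong to distant agents. An algorithm must therefore cross the network $\Omega(TN)$ times.

### B.3 The Hard Hyperobjective

For $t\in\mathbb R^m$, let

$$z(t)=\max_{S\subseteq[m],\,|S|\le m/2}\Big\{\min_{i\notin S}\Big(t_i+\frac im\Big)-\frac{2|S|}m\Big\}.$$

For $s=(s_1,\dots,s_k)\in(\mathbb R^m)^k$ and $\alpha\in\mathbb R^k$, define $\mathcal N(s,\alpha)=\mathcal N_1$ by

$$\mathcal N_{k+1}=0,\qquad\mathcal N_b=\max\big\{\min\{z(s_b),-\alpha_b\},\ \min\{\mathcal N_{b+1},\alpha_b\}\big\}.$$

The function $\mathcal N$ is $1$-Lipschitz in the maximum norm and nondecreasing in $s$. For $\alpha\in[-6,6]^k$, backward induction gives $|\mathcal N_b|\le6$. For such $\alpha$, we have $\mathcal N_b=\mathcal N_{b+1}$ if $\alpha_b=6$. We have $\mathcal N_b=z(s_b)$ if $\alpha_b=-6$ and $|z(s_b)|\le6$.

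**Lemma B.1.** *The function $\mathcal N$ is constant along every segment in the direction of $s_{b,i}$ that stays in one of the following open regions:*

1. $s_{b,i}>1-\alpha_b$;
2. $s_{b,i}>1+\alpha_{b-1}$, *where* $b\ge2$;
3. $|s_{b,i-1}|,|s_{b,i}|<1/(4m)$, *where* $i\ge2$.

*Proof.* Near almost every point, $\mathcal N$ coincides with one of the affine functions in its definition. Suppose that this function involves $s_{b,i}$. Then $\mathcal N_1=\dots=\mathcal N_b=z(s_b)$, and $i$ attains the minimum for an optimal set $S$. Hence $s_{b,i}-1\le z(s_b)\le-\alpha_b$, and $z(s_b)\le\alpha_{b-1}$ if $b\ge2$. This excludes regions 1 and 2.

In region 3, the number $(s_{b,i}+\frac im)-(s_{b,i-1}+\frac{i-1}m)$ lies in $(0,2/m)$. Its positivity forces $i-1\in S$. Removing $i-1$ from $S$ lowers the minimum by less than $2/m$ and saves $2/m$. This contradicts the optimality of $S$.

So the partial derivative vanishes almost everywhere in each region, and the claim follows by continuity. ∎

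Define the counters and gates

$$c_b(s)=\frac1m\sum_i\phi(s_{b,i}),\qquad\alpha_b(s)=12\,\phi(8c_b(s))-6 .$$

With $K_0=96\|\phi'\|_\infty$, put

$$\begin{aligned}A(s)&=\frac1m\sum_a\nu(s_a)-\sum_b\frac{\phi(32c_b(s))}m\sum_i\psi(s_{b,i})-K_0\sum_bc_b(s),\\ h(s)&=A(s)-\mathcal N(s,\alpha(s)),\\ \Phi_0(\xi)&=h(s(\xi))+\frac1{2m}(\|\xi\|-R)_+^2 .\end{aligned}$$

Each block average in $A$ has gradient norm at most $C/\sqrt m$ and Hessian norm at most $C/m$. Since $A$ is separable across blocks, it is $(C/m)$-smooth and $\|\nabla A\|\le C\sqrt{k/m}$. It follows that $h\circ s$ is $L_h$-Lipschitz with $L_h=C\sqrt k$. Since $\nu\ge0$ and $\psi$ is bounded, we also have $\Phi_0(0)-\inf\Phi_0\le Ck$.

**Lemma B.2.** *Let $\varrho=1/(32\|\phi'\|_\infty)$. If $c_k(s(\xi))\le1/2$, then*

$$\|\nabla\Phi_0(\xi)\|_{\varrho\sqrt m/2}\ge\frac1{64\sqrt m}.$$

*Proof.* Write $s=s(\xi)$, and let $b$ be the first block with $c_b(s)\le1/2$. Consider any $s'$ with $\|s'-s\|<\varrho\sqrt m$. Each counter changes by less than $1/32$, and fewer than $m/16$ coordinates change by more than $1$. The earlier gates therefore equal $6$, so $\mathcal N=\mathcal N_b$ at $s'$.

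Split $h=h_1+h_2+h_3$, where $h_1$ and $h_2$ are the first two terms of $A$, and $h_3=-K_0\sum_{b'}c_{b'}-\mathcal N$. All three are nonincreasing in every coordinate. For $h_3$, this holds because each gate is a $K_0$-Lipschitz function of its counter. We claim that at $s'$, the function $h$ decreases at rate at least $1/16$ along the indicator vector of block $b$.

- Suppose that at least $m/8$ entries of $s_b$ are below $-3$. Then at least $m/16$ entries of $s_b'$ are below $-2$. So $h_1$ decreases at rate at least $1/16$.
- Otherwise, suppose that $c_b(s)\ge3/32$. Then $\phi(32c_b(s'))=1$. At most $m/2$ entries of $s_b$ exceed $2$, so at least $m/4$ entries of $s_b'$ lie in $[-4,3]$. So $h_2$ decreases at rate at least $1/4$.
- In the remaining case, $\alpha_b(s')=-6$ and more than $m/2$ entries of $s_b'$ lie in $[-4,3]$. Thus $z(s_b')\in[-5,4]$ and $\mathcal N=z(s_b')$. Since $z(t+u\mathbf 1)=z(t)+u$, the function $h_3$ decreases at rate at least $1$.

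By Lemma B.1(1), $h$ does not vary with a coordinate that exceeds $7$. Let $e$ be the indicator vector of those $(b,i)$ with $s_{b,i}\le7+\sqrt m$. For almost every $s'$ in the ball, we then have

$$\langle\nabla h(s'),e\rangle\le-\tfrac1{16},\qquad\|e\|\le\sqrt m,\qquad\langle e,s'\rangle\le9m^{3/2}.$$

Now let $\|\xi'-\xi\|<\varrho\sqrt m$. Suppose first that $\|\xi\|\ge3R/2$. The radial term of $\Phi_0$ has derivative at least $R/(4m)\ge L_h+1$ along $\xi/\|\xi\|$. So $\Phi_0$ has derivative at most $-1$ along $-\xi/\|\xi\|$ at almost every $\xi'$.

Suppose instead that $\|\xi\|<3R/2$, so that $\pi$ is the identity on the ball. Put $p=Ue-\xi/(48L_hR)$. Then $\|p\|\le2\sqrt m$, and the derivative of $h\circ s$ along $p$ is at most $-1/32$ almost everywhere in the ball. The gradient of the radial term is a nonnegative multiple of $\xi'$, and it vanishes unless $\|\xi'\|\ge R$. In that case $\langle\xi',\xi\rangle\ge R^2/2$, and so

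$$\langle\xi',p\rangle\le9m^{3/2}-\frac R{96L_h}\le0 .$$

In both cases, there is one unit vector along which $\Phi_0$ has derivative at most $-1/(64\sqrt m)$ almost everywhere in the open ball. The Clarke subdifferential is the convex hull of limits of gradients taken outside any fixed null set (Clarke, 1983, Theorem 2.5.1). The same inequality thus holds for every element of $\partial_{\varrho\sqrt m/2}\Phi_0(\xi)$. ∎

### B.4 A Smooth Function with a Prescribed Nonsmooth Minimizer

Let

$$\Xi(t,u)=t\big[\phi(|t|)+\phi(u)(1-\phi(|t|))\big].$$

This function has bounded first and second derivatives. It lies between $0$ and $t$. It equals $t$ if $|t|\ge2$ or $u\ge2$, and it vanishes if $|t|,|u|\le1$.

For $v,w\in\mathbb R^d$, write $s=s(v)$ and define

$$\tilde s_a=\gamma\,\Xi(s_a/\gamma,\ \bar w_{a,N}/\gamma),\qquad B(v,w)=\mathcal N(\tilde s,\alpha(s)).$$

For integers $j\ge0$, set $s_a^j=2^{-j}\,\Xi(2^js_a,0)$ if $2^{-j}\ge\gamma$, and $s_a^j=\tilde s_a$ otherwise. Then $\|s^j-\tilde s\|_\infty\le2\cdot2^{-j}$, and

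$$|s_a|,|\bar w_{a,N}|\le\gamma\quad\Longrightarrow\quad s_a^j=0\ \text{ for all }j. \tag{10}$$

**Lemma B.3.** *There is a $C_0$-smooth function $W(v,w,\eta)$, with $C_0$ an absolute constant, that is $\frac12$-strongly convex in $\eta\in\mathbb R$. Its minimum over $\eta$ is $0$ and is attained at $\eta=B(v,w)$. It depends on $v,w,U,V$ only through $\alpha(s)$ and the vectors $s^j$.*

*Proof.* *Smooth approximations.* Let $\zeta\in\mathbb R^{T+k}$ have independent entries with a common density $p$, where $p$ is the square of a $C^\infty$ function supported in $[-1,1]$. The scores $(p'/p)(\zeta_l)$ are independent and centered, and they have finite variance.

The function $\mathcal N^j=\mathbb E\,\mathcal N(\cdot+2^{-j}\zeta)$ is $C^\infty$, and $\|\nabla\mathcal N^j\|_1\le1$. For unit vectors $u,u'$, integration by parts and the Cauchy–Schwarz inequality give

$$|u^\top\nabla^2\mathcal N^ju'|=2^j\Big|\mathbb E\Big[\langle\nabla\mathcal N(\cdot+2^{-j}\zeta),u\rangle\sum_lu_l'\,\frac{p'}p(\zeta_l)\Big]\Big|\le C2^j .$$

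Set $B_j(v,w)=\mathcal N^j(s^j,\alpha(s))$ for $j\ge0$, and $B_j=0$ for $j<0$.

Distinct entries of $s^j$ depend on disjoint sets of coordinates of $(s,\bar w)$, and the same is true of $\alpha$. So the map $(v,w)\mapsto(s^j,\alpha(s))$ is $C$-Lipschitz. Each of its entries has Hessian norm at most $C2^j$. The chain rule, the $\ell_1$ bound on $\nabla\mathcal N^j$, and $|B|\le6$ now give, for all $j\in\mathbb Z$,

$$|B_j-B|\le3\cdot2^{-j},\qquad\|\nabla B_j\|\le C,\qquad\|\nabla^2B_j\|\le C2^j. \tag{11}$$

*Gluing.* Let $\Gamma(t)=\frac12t^2[\phi(2|t|)-\phi(|t|)]$, which is supported in $\frac12\le|t|\le2$. Let $\sigma_j=K_12^{-j}$ with $K_1=12+24\|\Gamma'''\|_\infty$. By telescoping, $\sum_{j\in\mathbb Z}\sigma_j^2\Gamma(t/\sigma_j)=t^2/2$. Hence $\sum_j\Gamma''(t/\sigma_j)=1$ for $t\ne0$. Define

$$W(v,w,\eta)=\sum_{j\in\mathbb Z}\sigma_j^2\,\Gamma\Big(\frac{\eta-B_j(v,w)}{\sigma_j}\Big).$$

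By (11), the $j$-th term has value $O(\sigma_j^2)$, gradient $O(\sigma_j)$ and Hessian $O(1)$. It is supported in the closed set $\{\sigma_j/4\le|\eta-B|\le9\sigma_j/4\}$, and every point lies in at most four of these sets. Thus the partial sums have uniformly bounded Hessians, and they converge in $C^1$ on compact sets. So $W$ is $C_0$-smooth. Both $W$ and $\nabla W$ vanish where $\eta=B$.

Where $\eta\ne B$, compare $\partial_\eta^2W$ term by term with $\sum_j\Gamma''((\eta-B)/\sigma_j)=1$. The nonzero terms of both sums are among the same four indices, so

$$\partial_\eta^2W\ge1-4\|\Gamma'''\|_\infty\cdot\frac3{K_1}\ge\frac12 .$$

Since $\partial_\eta W$ is continuous, $W$ is $\frac12$-strongly convex in $\eta$. ∎

### B.5 The Distributed Instance

**Levels.** Put $m_0=m/32$. Give the coordinate $\bar w_{(b,i),l}$, and the corresponding column of $V$, the *level*

$$(b-1)m_0N+\min\{(i-1)N+l,\ m_0N\}.$$

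Give $s_a$, and the corresponding column of $U$, the level of $\bar w_{a,N}$.

**Switches.** Let $\chi_{1,1}=1$. For $b\ge2$, let $\chi_{b,1}(s)=\phi(32c_{b-1}(s))$. For $i\ge2$, let $\chi_{b,i}(s)=\phi(8m|s_{b,i-1}|)$.

**Chains.** Let $\Upsilon$ be the convex function with $\Upsilon(0)=0$ and $\Upsilon'(t)=\operatorname{sign}(t)\min\{(|t|-2\gamma)_+,1\}$. Define

$$Q(\xi,w)=\tfrac12\|w\|^2+\varkappa\sum_a\sum_{l=0}^{N-1}\Upsilon(\bar w_{a,l}-\bar w_{a,l+1})-R^{-3}\sum_a\chi_a(s(\xi))\,\bar w_{a,0}.$$

Let $I_0$ and $I_1$ be the first and last $\lceil n/3\rceil$ agents of the path. Their distance is $D_0\ge n/6$.

The local version $Q_\iota$ of agent $\iota$ keeps the first and third parts of $Q$. The term $\varkappa\Upsilon(\bar w_{a,l}-\bar w_{a,l+1})$ is given only to the group $I_p$, where $p$ is the parity of the level of $\bar w_{a,l}$. There it receives the weight $n/\lceil n/3\rceil\le3$. The $Q_\iota$ then average to $Q$.

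With upper variable $\xi$ and lower variable $y=(v,w,\eta)$, set

$$\begin{aligned}f^0(\xi,y)&=A(s(\xi))+\tfrac1{2m}(\|\xi\|-R)_+^2-\eta,\\ g_\iota^0(\xi,y)&=W(v,w,\eta)+C_1\big(\tfrac12\|v\|^2-\langle\xi,v\rangle+Q_\iota(\xi,w)\big),\end{aligned}$$

where $C_1=2(4C_0^2+C_0+1)$. All agents hold $f^0$.

**Lemma B.4.** *The function $f^0$ is $(C/m)$-smooth. Each $g_\iota^0$ is $\frac14$-strongly convex in $y$, and $(x,y)\mapsto g_\iota^0(\varkappa x,y)$ is $C\varkappa$-smooth. The hyperobjective of this instance is $\Phi_0$.*

*Proof.* *Regularity.* The first claim follows from the bounds on $A$ and $\pi$.

As a function of $\bar w$, the chain part of $Q_\iota$ is convex and $C\varkappa$-smooth, with gradient norm at most $C\varkappa\sqrt{TN}$. After composition with $\pi$, its Hessian lies almost everywhere between $-C\varkappa\sqrt{TN}/R\ge-\frac14$ and $C\varkappa$. The switch part has joint Hessian norm at most $CTm^2R^{-2}\le1/(4\varkappa^2)$. This proves the smoothness claim for $g_\iota^0$. It also shows that $Q_\iota(\xi,\cdot)$ is $\frac12$-strongly convex.

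Consider a direction $(u,t)$, where $u$ is the $(v,w)$-component. Almost everywhere, the Hessian form of $W$ in this direction is at least

$$\tfrac12t^2-2C_0\|u\||t|-C_0\|u\|^2\ge\tfrac14t^2-(4C_0^2+C_0)\|u\|^2 .$$

The choice of $C_1$ now gives strong convexity of $g_\iota^0$.

*The lower-level solution.* Since $\min_\eta W=0$, the solution is

$$v^*=\xi,\qquad w^*=\arg\min_wQ(\xi,w),\qquad\eta^*=B(\xi,w^*).$$

Write $s=s(\xi)$. It remains to prove that $\eta^*=\mathcal N(s,\alpha(s))$.

Define $\beta>0$ by $\cosh\beta=1+1/(2\varkappa)$, so that $\beta\le\varkappa^{-1/2}$. Let $\mathsf e_0,\dots,\mathsf e_N$ be proportional to $\cosh((N-l+\frac12)\beta)$ and have sum $1$. Direct substitution gives $(I+\varkappa\mathsf L)\mathsf e=(1,0,\dots,0)$, where $\mathsf L$ is the Laplacian of the path on $\{0,\dots,N\}$. Moreover,

$$\mathsf e_N\ge e^{-N\beta}\,\mathsf e_0\ge\frac1{R(N+1)}\ge R^{-2}.$$

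Put $\hat w_{a,l}=R^{-3}\chi_a(s)\,\mathsf e_l$. The map $\pi$ is the identity near $V\hat w$. If $\Upsilon(t)$ were replaced by $t^2/2$, then $\nabla_wQ$ would vanish at $V\hat w$. Since $|\Upsilon'(t)-t|\le2\gamma$ for $|t|\le1$, the actual gradient has norm at most $4\varkappa\gamma\sqrt{TN}$. Strong convexity gives

$$\|w^*-V\hat w\|\le8\varkappa\gamma\sqrt{TN}\le R^{-6}.$$

Consequently, $\chi_a(s)=1$ implies $\bar w^*_{a,N}\ge R^{-5}-R^{-6}\ge2\gamma$, and hence $\tilde s_a=s_a$.

Suppose that $\tilde s_a\ne s_a$ for some $a=(b,i)$. Then $|s_a|<2\gamma$ and $\chi_a(s)<1$. If $i\ge2$, this gives $|s_{b,i-1}|<1/(4m)$, so the point lies in region 3 of Lemma B.1. If $i=1$, then $b\ge2$ and $\alpha_{b-1}(s)=-6$, so it lies in region 2.

Now change $s$ into $\tilde s$ one coordinate at a time, keeping $\alpha$ fixed. No absolute value increases, so these conditions persist. By Lemma B.1, $\mathcal N(\tilde s,\alpha(s))=\mathcal N(s,\alpha(s))$. ∎

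### B.6 Propagation of Information

Call a point $(\xi,v,w,\eta)$ *$\ell$-quiet* if all coordinates of $s(\xi)$, $s(v)$ and $\bar w$ with level above $\ell$ have absolute value below $\gamma$. The *$\ell$-truncation* of a function is obtained by replacing all columns of level above $\ell$ by zero.

**Lemma B.5.** *Let $\ell\ge0$ and $\iota\notin I_{\ell\bmod2}$. Then $f^0$ and $g_\iota^0$ coincide with their $\ell$-truncations on the open set of $\ell$-quiet points.*

*Proof.* Call a coordinate *hidden* if its level exceeds $\ell$. We check every place where a hidden coordinate occurs. Each check is valid both before and after truncation.

- The coordinate $s_a$ is hidden exactly when $\bar w_{a,N}$ is. In that case $\phi(s_a)$, $\nu(s_a)$ and $\phi(8m|s_a|)$ vanish. By (10), so does every $s_a^j$.
- If some $s_{b,i}$ is hidden, then so are $s_{b,m_0},\dots,s_{b,m}$. Thus $c_b<1/32$, and the factor $\phi(32c_b)$ in front of the $\psi$-terms vanishes.
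- If $\bar w_{(b,i),0}$ is hidden, then so is $s_{b,i-1}$ when $i\ge2$, or $s_{b-1,m_0}$ when $i=1$. In both cases $\chi_{b,i}=0$.
- A chain term with two hidden arguments vanishes. A chain term with exactly one hidden argument joins the levels $\ell$ and $\ell+1$, so agent $\iota$ does not hold it. ∎

**Lemma B.6.** *Draw $[U\ V]$ uniformly among matrices with orthonormal columns. If an algorithm uses $K<D_0(km_0N-1)$ rounds, then its output $\hat\xi$ satisfies $c_k(s(\hat\xi))<1/32$ with probability at least $1/2$.*

*Proof.* Fix the algorithm's random seed. Let $\ell_\iota(t)$ be the largest $\ell\ge1$ such that

$$(\ell-1)D_0+\operatorname{dist}(\iota,I_{(\ell-1)\bmod2})\le t,$$

or $0$ if there is no such $\ell$. This schedule has three properties.

1. $\ell_{\iota'}(t)\le\ell_\iota(t+1)$ whenever $\iota'$ is $\iota$ or one of its neighbors.
2. $\ell_\iota(K)\le K/D_0+1<km_0N$.
3. $\iota\notin I_{\ell\bmod2}$ for $\ell=\ell_\iota(t)$.

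The first two are immediate. For the third, membership would imply $t\ge\ell D_0$. Then $\ell+1$ would also satisfy the defining inequality, contradicting maximality.

Consider an auxiliary run in which, after $t$ rounds, agent $\iota$ receives answers from the $\ell_\iota(t)$-truncations of its functions. By property 1 and induction, its queries at that time depend only on the columns of level at most $\ell_\iota(t)$. By property 2, the output depends only on the columns of level below $km_0N$.

Conditionally on the columns that determine a query, every other column $u$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For a fixed vector $p$ with $\|p\|\le3R$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$\Pr\big(|\langle u,p\rangle|\ge\gamma\big)\le2\exp\Big(-\frac{d\gamma^2}{36R^2}\Big)=2e^{-\sqrt d/36}.$$

Apply this to $\pi(\xi)$, $\pi(v)$ and $\pi(w)$ for every query, and also to $\pi(\hat\xi)$. Since $n\le d$ and $K\le d^2$, there are at most $8d^4\exp(d^{1/3})$ events. For large $C_*$, with probability at least $1/2$ none of them occurs.

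In that case, every query of agent $\iota$ at time $t$ is $\ell_\iota(t)$-quiet. By property 3 and Lemma B.5, the auxiliary run coincides with the true run. Moreover, $|s_{k,i}(\hat\xi)|<\gamma$ for all $i\ge m_0$, so $c_k(s(\hat\xi))<1/32$. ∎

### B.7 Rescaling

For a length $\varsigma>0$, take $(x^0,y^0)=(0,0)$ and

$$f_\iota(x,y)=L_0\varsigma\,f^0(\varkappa x/\varsigma,\ y/\varsigma),\qquad g_\iota(x,y)=4\mu\varsigma^2\,g_\iota^0(\varkappa x/\varsigma,\ y/\varsigma).$$

By Lemma B.4, $g_\iota$ is $\mu$-strongly convex in $y$ and $C_2\mu\varkappa$-smooth, for an absolute constant $C_2$. The function $f_\iota$ is $L_0$-Lipschitz in $y$. The hyperobjective is $\Phi(x)=L_0\varsigma\,\Phi_0(\varkappa x/\varsigma)$. Its gap is at most $C_3kL_0\varsigma$, for an absolute constant $C_3$.

Choose $\varkappa=\kappa/C_2$. Let $m$ be the largest multiple of $32$ with $\varkappa L_0/(64\sqrt m)\ge4\epsilon$. Then set

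$$\varsigma=\frac{2\delta\varkappa}{\varrho\sqrt m},\qquad k=\Big\lfloor\frac\Delta{C_3L_0\varsigma}\Big\rfloor .$$

The hypotheses of Theorem 3.5 ensure that $\varkappa\ge1$, $m\ge32$ and $k\ge1$. They also give

$$m=\Theta(\kappa^2L_0^2/\epsilon^2),\qquad\varsigma=\Theta(\delta\epsilon/L_0),\qquad k=\Theta(\Delta/(\delta\epsilon)),\qquad R\ge C_*(\varkappa T)^2 .$$

The smoothness constant of $f_\iota$ is at most $CL_0\varkappa^2/(m\varsigma)=O(\epsilon/\delta)$, which is at most $L_f$. So Assumption 3.3 holds. At the origin, $\|\nabla f_\iota\|=L_0$, $\|\nabla g_\iota\|\le C\mu\varsigma$ and $\|y^*(0)\|\le C\varsigma$. This gives the bound on $H$.

By Lemmas B.2 and B.6, we have $\|\nabla\Phi(\hat x)\|_\delta\ge4\epsilon$ with probability at least $1/2$, unless the number of rounds is at least

$$D_0(km_0N-1)=\Omega\Big(n\cdot\frac\Delta{\delta\epsilon}\cdot\frac{\kappa^2L_0^2}{\epsilon^2}\cdot\sqrt\kappa\log d_x\Big).$$

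Averaging over $[U\ V]$ yields a fixed instance with $\mathbb E\|\nabla\Phi(\hat x)\|_\delta\ge2\epsilon$. ∎

## Appendix C Proof of Theorem 3.7

Take

$$S=1,\quad\rho=0,\quad\eta=\frac1{L_\Phi},\quad D=\frac\epsilon{2L_\Phi},\quad E=\Big\lfloor\frac{6L_\Phi\Delta}{\epsilon^2}\Big\rfloor+1,\quad\lambda=\max\Big\{1,\frac{2L_f}\mu,\frac{16C_{\rm gap}}\epsilon\Big\},$$

and $N=\lceil C\sqrt\kappa\log\Lambda'\rceil$. The update becomes $x_i^{e+1}=x_i^e+\Pi_D(-\eta h_i^0)$. The second call to $\mathrm{Grad}$ in an epoch does not affect the iterates and can be omitted. The method is therefore deterministic and uses $3N\tau E$ rounds.

The agreement argument of Appendix A.5 applies with $\Lambda'$ in place of $\Lambda$. Together with (4), it gives, in every epoch,

$$\|h_1^0-\nabla\Phi(x_1^e)\|\le\epsilon/8,\qquad L_\Phi\operatorname{osc}(\mathbf x^e)\le\epsilon/8 .$$

Suppose that $\|\nabla\Phi(\bar x^e)\|>\epsilon$. Then $\|h_1^0\|>3\epsilon/4$, so the step of agent 1 is $-Dh_1^0/\|h_1^0\|$. By smoothness,

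$$\Phi(x_1^{e+1})-\Phi(x_1^e)\le-\frac{5D\epsilon}8+\frac{L_\Phi D^2}2=-\frac{3\epsilon^2}{16L_\Phi}.$$

If this held in all $E$ epochs, $\Phi$ would decrease by more than $\Delta$. Hence $\|\nabla\Phi(\bar x^e)\|\le\epsilon$ for some $e<E$. For fixed problem constants, taking $\epsilon^2$ to be a sufficiently large multiple of $\tau\log K/K$ gives the stated rate. ∎
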